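# Online Model Selection with Arbitrary Learning Curves: One Extra Training Run Matches Optimal Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the rested bandit formulation of online model selection, due to Cella, Gentile and Pontil, $T$ training steps are divided among $K$ learners, and the selected learner is judged by the loss it has actually reached. We replace their parametric learning curves by independent random processes with arbitrary known laws. The optimal policy then solves a dynamic program of exponential size, and the hard budget puts the problem outside the Gittins theorem.

We prove an index theorem for this problem. If a full training run takes $h$ steps, our index policy with budget $T+h-1$ misses a target loss with probability no larger than that of the best policy with budget $T$. In particular, budget $2T-1$ always suffices. The comparison is exact for every $K$ and $T$, however small the probabilities are. The slack $h-1$ is optimal for policies that are not told $T$, while arm-elimination policies may need budget $\Omega(T\log T)$.

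For expected regret, we give an additive approximation scheme whenever curves can be forecast from a small fraction of the budget. It covers power-law curves and the unit-cost active model selection problem of Madani, Lizotte and Greiner.

## 1 Introduction

In a rested bandit, an arm changes only when it is pulled. Cella, Gentile and Pontil [1] used this to model *selective training*. Each arm is a learning algorithm, a pull is a training step, and the loss of arm $i$ after $\tau$ steps is

$$\mu_i(\tau)=\alpha_i\tau^{-\rho}+\beta_i, \tag{1}$$

with $\rho$ known. The selected arm is evaluated at the number of pulls it received, so every pull of another arm is wasted. They analyzed two elimination algorithms and gave a lower bound for two arms. They also observed that the task combines the fixed-confidence and fixed-budget criteria: a good model must be found both reliably and early.

The question behind their work is how best to spend a hard training budget on many candidates. Real curves need not follow (1). They can stall, cross, or depend on the random seed, and early observations may reveal much or little about the final loss. We study the question in the Bayesian setting, where all of this can be expressed and the best policy is well defined. That policy may pause and resume arms at will, and its decisions depend on the joint state of all arms and on the remaining budget. We show that the benefit of all this planning is worth at most one training run.

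**Contributions.** We define an index of a single arm, its *miss rate*, and use it to prove a lower bound for any number of arms (Theorem 1). Our main result, Theorem 3, says that always pulling the arm of lowest miss rate attains this bound with $h-1$ additional pulls. The policy needs neither the budget nor a confidence level. Theorem 2 shows that the slack cannot be reduced and that elimination policies have no such guarantee. Corollaries 1 and 2 treat noisy losses and the number of wasted pulls. Theorem 4 and Corollary 3 give approximation schemes for expected regret.

**Notation.** We write $[K]=\{1,\dots,K\}$, and $|x|$ for the sum of the entries of a nonnegative vector $x$. Constants in $O(\varepsilon)$ are absolute.

## 2 Related works

Best arm identification with improving arms has since been studied for concave rewards [2] and for inverse polynomial losses [3]. Successive Halving [4] and Hyperband [5] are analyzed through convergence envelopes of the curves. These are frequentist guarantees, and they are not directly comparable to ours. Bayesian policies that pause and resume training appear in freeze-thaw optimization [6].

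Index policies are optimal for discounted rewards [7, 8] and for the *expected* time until one of several Markov chains hits a target [9]. Streeter [10] derived optimal early stopping policies for the expected time to reach a given accuracy. See [11] for a survey and [12] for recent work on staged search. Indices also exist for a fixed exponential utility [13]. None of these criteria determines the probability of missing a deadline.

Our proof borrows Weber's prevailing charges [8]. Here the charges are multiplicative, and they define a change of measure of Doob type. For arms that reveal success or failure only after a fixed number of pulls, Theorem 3 reduces to the classical fact that greedy packing plus one item dominates an optimal knapsack.

Hard budgets were studied by Madani, Lizotte and Greiner [14]. They proved NP-hardness of active model selection with unequal costs and asked about approximability. Guha and Munagala [15] approximate the final reward within a factor $3+\varepsilon$; see also [16]. Constant factors are known for general Markov arms as well [17, 18]. Such guarantees allow a constant probability of failure even when the optimal policy almost never fails.

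Approximation schemes are known for stochastic knapsack with extra capacity [19, 20] and for selection problems in which one probe reveals an arm [21, 22]. Theorem 4 uses the ideas of blocks and Poisson approximation from that literature. Its additional difficulty is that an arm reveals itself gradually and may be resumed many times. We know of no earlier approximation scheme for active model selection.

## 3 Learning setting

Arm $i\in[K]$ has a random non-increasing *learning curve* $\mu_i:\{0,1,\dots\}\to[0,1]$ and finite-valued observations $X_i(1),X_i(2),\dots$. Its $\tau$-th pull reveals $X_i(\tau)$. The pairs $(\mu_i,X_i)$ are independent across arms. Their laws are known and otherwise arbitrary.

A policy $\pi$ with budget $T$ makes at most $T$ pulls, adaptively and possibly at random, and outputs an arm $i_{\rm out}$. Let $\tau_{\rm out}$ count the pulls of that arm and $\tau_{\rm sub}$ all other pulls. As in [1], the final loss and the regret are

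$$L^\pi=\mu_{i_{\rm out}}(\tau_{\rm out}),\qquad R_T^\pi=L^\pi-\min_i\mu_i(T).$$

The comparator does not depend on $\pi$, and it stays at $T$ when a policy receives extra budget. Our high-probability statements concern $L^\pi$.

The *state* of an arm is its observation history, or any Markov summary of that history which records the number of pulls. Truncated at $h$ pulls, an arm is a finite acyclic Markov chain with transition probabilities $P(s,s')$. In computational statements these probabilities are rational, and $n$ is the total bit size of the $K$ separate chains.

In the *target problem*, each arm can be pulled at most $h$ times and some states are designated as targets. The basic example is the set of states with observed loss at most $\ell$. A policy *hits* when some arm is in a target state. A non-target state is *exhausted* if the arm cannot advance further, and *live* otherwise. We allow idle pulls of exhausted arms, which leave the state unchanged.

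Let $\delta^\pi(T)$ be the probability that $\pi$ has not hit after $T$ pulls, and let

$$\delta^*(T)=\min_\pi\delta^\pi(T).$$

By dynamic programming, the minimum is attained by a deterministic policy that looks only at states. That policy may depend on $T$. Truncating all arms at $T$ pulls does not change $\delta^*(T)$, so we can always take $h\le T$ when $T$ is known.

## 4 Main trade-offs and lower bound

Hitting quickly on average and hitting reliably are different goals.

**Example 1.** There are many arms of two kinds. The first kind takes one pull and hits with probability $1/2$. The second takes three pulls and hits with probability $1-q$. The policy minimizing the expected hitting time prefers the first kind and misses with probability $2^{-T}$. The second kind gives $q^{\lfloor T/3\rfloor}$. As $q\to0$, no constant multiple of the budget closes this gap.

The example suggests scoring an arm by its miss probability per pull, which is $1/2$ for the first kind and $q^{1/3}$ for the second. We now extend this score to general arms.

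For $\gamma\in(0,1]$, let $u_\gamma=0$ on targets and $u_\gamma=1$ on exhausted states. On live states, define by backward induction

$$u_\gamma(s)=\min\{1,c_\gamma(s)\},\qquad c_\gamma(s)=\frac1\gamma\sum_{s'}P(s,s')\,u_\gamma(s'). \tag{2}$$

These equations also hold at exhausted states, where $c_\gamma=1/\gamma$. They solve an optimal stopping problem:

$$c_\gamma(s)=\min_{\sigma\ge1}\ \mathbb E_s\big[\gamma^{-\sigma}\,\mathbf 1\{\text{no hit in }\sigma\text{ pulls}\}\big],$$

where $\sigma$ ranges over stopping times of that arm alone. The **miss rate** of a non-target state is

$$\gamma(s)=\inf\{\gamma\in(0,1]:c_\gamma(s)\le1\}.$$

Call a state *sure* if running the arm from it hits with probability one. Targets count as sure.

**Fact 1.** *Sure states have $u_\gamma=0$, and live sure states have miss rate $0$. Every other state has $\gamma(s)>0$, and*

$$u_\gamma(s)=1\ \text{ for }\gamma\le\gamma(s),\qquad 0<u_\gamma(s)=c_\gamma(s)\le1\ \text{ for }\gamma\ge\gamma(s).$$

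Consider a path $s_0,s_1,\dots$ of one arm that avoids sure states. Define the *charge* of its $r$-th pull, and a correction factor, by

$$g(r)=\max_{0\le j<r}\gamma(s_j),\qquad U(r)=u_{g(r+1)}(s_r).$$

Charges are non-decreasing. Define a new law $\mathbb Q$ on paths, with independent arms, by

$$\mathbb Q(s_r=s'\mid s_0,\dots,s_{r-1})=\frac{P(s_{r-1},s')\,u_{g(r)}(s')}{g(r)\,U(r-1)}. \tag{3}$$

By Fact 1, these probabilities sum to one and vanish on sure states. Let $\Gamma_T$ be the product of the $T$ smallest entries of the array of charges $(g_i(r))_{i\in[K],\,r\ge1}$. Set

$$\Phi(T)=\mathbb E_{\mathbb Q}[\Gamma_T].$$

If some initial state is sure, set $\Phi=0$ instead.

**Theorem 1.** *For every target problem and every $T\ge1$, we have $\delta^*(T)\ge\Phi(T)$.*

No policy appears in the definition of $\Phi$. The proof expresses the probability of avoiding all sure states as a $\mathbb Q$-expectation of the product of the charges paid, divided by correction factors that are at most one.

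The next result limits what a matching policy can look like. As in [1], an *elimination policy* proceeds in sweeps, pulling each active arm once per sweep. It may discard arms at any time, but it never resumes them.

**Theorem 2.** *Fix any $C\ge1$.*

*(i) For every $h\ge2$, there is an instance on which every policy $\pi$ has $\delta^\pi(T+h-2)>C\,\delta^*(T)$ for some $T$.*

*(ii) For every power of two $T\ge4$, there is an instance with identically distributed arms on which every elimination policy with budget at most $\frac T4\log_2\frac T2$ misses with probability greater than $C\,\delta^*(T)$.*

Thus the reduction to elimination policies in [1, Fact 1] is unavailable here. Pulls can be rearranged into sweeps in hindsight, but the rearranged decisions may depend on observations not yet made.

## 5 Computation of the index

One backward pass through (2) tests whether $\gamma(s)\le\gamma$, so miss rates can be found by bisection. We rank live states by increasing miss rate. Ties favor the state with more pulls, and are otherwise broken in a fixed order.

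**Lemma 1.** *This ranking can be computed exactly in time $\mathrm{poly}(n)$. For the policy that always pulls the first-ranked available state, the miss probability after $t$ pulls can be computed in time $\mathrm{poly}(n,t)$.*

## 6 Regret minimization

> **Algorithm 1: Lowest Miss Rate (LMR)**
>
> 1. Rank the live states as in Section 5.
> 2. While no arm has hit and some arm is live, pull the live arm whose state is ranked first.
> 3. Output the arm that hit. If there is none when the budget ends, output any arm.

The following is our main result.

**Theorem 3.** *For every target problem, simultaneously for all $T\ge1$,*

$$\delta^{\rm LMR}(T+h-1)\ \le\ \Phi(T)\ \le\ \delta^*(T).$$

Equivalently, the hitting time of LMR is stochastically smaller than $h-1$ plus the hitting time of any other policy. One policy is therefore optimal, up to one run, for every budget and every confidence level.

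For $K\ge T\ge h$ identically distributed arms with initial miss rate $\gamma_0$, we have $\Phi(T)=\gamma_0^T$. Theorem 3 then identifies the optimal error exponent:

$$\gamma_0^{\,T}\le\delta^*(T)\le\gamma_0^{\,T-h+1}.$$

**Corollary 1.** *Fix $\ell$. Let $\pi$ have budget $T$ and pull each arm at most $h$ times, which is no restriction when $h=T$.*

*(i) If states determine current losses, then LMR with target "loss at most $\ell$" and budget $T+h-1$ satisfies*

$$\mathbb P(L^{\rm LMR}>\ell)\le\mathbb P(L^\pi>\ell).$$

*(ii) Suppose that, given $\mu_i$, the $X_i(\tau)\in[0,1]$ are independent with means $\mu_i(\tau)$. For $\varepsilon,\delta\in(0,1)$, let $v=\lceil\log(3Kh/\delta)/(2\varepsilon^2)\rceil$. Truncate arms at $h+v$ pulls, and use the target "the last $v$ observations average at most $\ell+\varepsilon$". With budget $T+h+2v-1$,*

$$\mathbb P(L^{\rm LMR}>\ell+2\varepsilon)\le\mathbb P(L^\pi>\ell)+\delta.$$

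In case (i), one can specify a confidence level instead of a target. Lemma 1 finds the smallest $\ell$ that LMR attains at this confidence, and no policy with budget $T$ attains a smaller one.

In the regime of [1], the winner receives nearly the whole budget, so a full extra run is expensive. The slack then shrinks to the time needed to forecast a single curve.

**Assumption 1.** *The state of arm $i$ after $h$ pulls determines a non-increasing forecast $\hat\mu_i$, with values in $[0,1]$, such that*

$$\mathbb P\Big(\sup_{\tau\ge h}|\hat\mu_i(\tau)-\mu_i(\tau)|>\varepsilon\Big)\le\zeta.$$

Under this assumption, arms may still be trained beyond $h$ pulls. For model (1) with $\rho\in(0,1)$, the estimator of [1, Section 5], suitably clipped, gives $h$ of order $\varepsilon^{-2}$ up to logarithmic factors.

**Corollary 2.** *Under Assumption 1, run LMR on the arms truncated at $h$ pulls, with target $\hat\mu_i(T)\le\ell+\varepsilon$. Then commit to the arm that hit. For every policy $\pi$ with budget $T$ and every integer $0\le w\le T-2h+1$,*

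$$\mathbb P_{\rm LMR}\big(\mu_{i_{\rm out}}(T)\le\ell+2\varepsilon,\ \tau_{\rm sub}\le w+h-1\big)\ \ge\ \mathbb P_\pi\big(\mu_{i_{\rm out}}(T)\le\ell,\ \tau_{\rm sub}\le w\big)-2K\zeta.$$

This controls the whole distribution of the wasted pulls $\tau_{\rm sub}$, the central quantity in [1], for any number of arms.

### 6.1 Approaching the optimal expected regret

Expected regret involves all targets at once. The best next pull can then depend on the other arms in a way that no index captures [14, Example 2]. We obtain an approximation scheme instead. Forecasts are assumed to be computable in polynomial time.

**Theorem 4.** *There are functions $C(\varepsilon)=\exp(\mathrm{poly}(1/\varepsilon))$ and $f(\varepsilon)$ with the following property. Suppose Assumption 1 holds with $\zeta\le\varepsilon/T$, and $T\ge C(\varepsilon)h$. Then a policy $\hat\pi$, running in time $f(\varepsilon)\,\mathrm{poly}(n,T)$ with budget $(1+O(\varepsilon))T$, satisfies*

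$$\mathbb E[R_T^{\hat\pi}]\ \le\ \min_{\pi\text{ with budget }T}\mathbb E[R_T^\pi]+O(\varepsilon).$$

*If the forecasts are constant in $\tau$, budget $T$ suffices.*

The policy immediately advances to $h$ pulls any arm with a non-negligible chance of improving on the forecasts found so far. This is cheap, because there can only be a few substantial improvements. Each remaining arm is then unlikely to matter. We show that such arms can follow independent stopping rules, coordinated only through a scenario tree of bounded size. Linear programming finds these rules.

**Corollary 3.** *Fix $A\ge0$ and $\rho>0$. Suppose that $\mu_i(\tau)-\lim_{t\to\infty}\mu_i(t)\le A\tau^{-\rho}$, and that observations are conditionally independent Bernoulli variables with means $\mu_i(\tau)$. Suppose posterior means are computable in polynomial time, as for explicitly listed finite priors.*

*Then, for every fixed $\varepsilon>0$ and all $K,T$, a policy with budget $T$ comes within $\varepsilon$ of the optimal expected regret, in time polynomial in $T$ and the size of the priors.*

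This includes model (1) with Bernoulli losses, even with unknown, arm-dependent exponents bounded away from zero. The case $A=0$ is the unit-cost active model selection problem of [14].

## 7 Conclusions and ongoing research

For independent learning curves and a target loss, one extra training run lets an index policy match optimal planning at every budget and confidence level. When curves can be forecast early, the optimal expected regret can also be approached in polynomial time.

Our results require known, independent priors, and they do not address the frequentist lower bound conjectured in [1]. The error in Theorem 4 is additive, and $f(\varepsilon)$ is doubly exponential. Natural next steps are multiplicative guarantees for regret, as requested in [14], and robustness to misspecified priors.

## Appendix A. Proofs for Section 4

### A.1 Proof of Fact 1

Successors of live sure states are sure, so backward induction gives the first assertion. Exhausted states have $\gamma(s)=1$ and satisfy the claim directly.

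For any other state, $c_\gamma(s)$ is the minimum of finitely many nonzero polynomials in $1/\gamma$, each with nonnegative coefficients and no constant term. It is therefore positive, continuous and strictly decreasing in $\gamma$. It diverges as $\gamma\to0$, and $c_1(s)\le1$. Thus $\gamma(s)$ is the unique solution of $c_\gamma(s)=1$, and the claim follows. ∎

### A.2 Proof of Theorem 1

Assume that no initial state is sure. Fact 1 gives $U(0)=1$ and $0<U(r)\le1$.

For $r\ge1$, we also have $U(r)=u_{g(r)}(s_r)$. Indeed, either $g(r+1)=g(r)$, or $g(r)<\gamma(s_r)=g(r+1)$ and both sides equal one. The product of the probabilities (3) therefore telescopes. Every path avoiding sure states satisfies

$$\mathbb P(s_1,\dots,s_r)=\mathbb Q(s_1,\dots,s_r)\,\frac{g(1)\cdots g(r)}{U(r)}.$$

Run a deterministic policy until a bounded stopping time $t$, and let $\tau_i$ count the pulls of arm $i$. Under either law, the probability of a transcript consistent with the policy is the product of the probabilities of its $K$ paths. Summing over transcripts gives

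$$\mathbb P(\text{no sure state by time }t)=\mathbb E_{\mathbb Q}\left[\prod_{i=1}^K\frac{g_i(1)\cdots g_i(\tau_i)}{U_i(\tau_i)}\right]. \tag{4}$$

Take an optimal policy and $t=T$. The numerators contain $T$ charges in total, so their product is at least $\Gamma_T$. The denominators are at most one. Since targets are sure, the left side is at most $\delta^*(T)$. ∎

### A.3 Proof of Theorem 2

**(i)** Take one long arm that always hits on its $h$-th pull. Add $h-1$ short arms, each of which allows one pull and misses with probability $q$. Then $\delta^*(h)=0$, and $\delta^*(t)\le q^t$ for $t<h$.

Given its random seed, a policy follows a fixed sequence of pulls until it hits. We are done unless $\delta^\pi(2h-2)=0$. So assume that this sequence almost surely finishes the long arm by time $2h-2$. The number of short arms it tries before finishing is then at most $h-2$, and some value $r$ of this number has probability at least $1/h$.

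For such seeds, the first $r+h-1$ pulls try at most $r$ short arms and leave the long arm unfinished. With $T=r+1$,

$$\delta^\pi(T+h-2)\ge q^r/h>C\,\delta^*(T)\qquad\text{if }q<1/(Ch).$$

**(ii)** Write $T=2h$ and $h=2^L$, and take $2h$ identical arms. For $j=0,\dots,L$, pull number $2^j$ exhausts the arm with probability $q^{2^j}$. An arm that survives all $h$ pulls hits.

Consider running the arms one after another. If this misses after $2h$ pulls, the exhausted arms have consumed at least $h+1$ of them. Each such transcript has probability at most $q^{h+1}$. Hence $\delta^*(T)\le4^hq^{h+1}$.

Now take a deterministic elimination policy with budget at most $Lh/2$. Consider its run when no arm is ever exhausted. For $j\in[L]$, let $n_j$ arms receive at least $2^j-1$ pulls. Counting pulls gives $\sum_j n_j2^{j-1}\le Lh/2$, so $n_j2^j\le h$ for some $j$.

Consider the event that all arms survive their first $2^j-1$ pulls, and that these $n_j$ arms are exhausted by pull $2^j$. For small $q$, it has probability at least $q^h/2$. On this event, the policy behaves as above through sweep $2^j-1$ and can never hit.

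The same bound holds for mixtures of deterministic policies. It exceeds $C4^hq^{h+1}$ when $q$ is small. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 1

Sure states are found by backward induction. For any other live state, $1/\gamma(s)$ solves $p(z)=1$, where $p$ is the polynomial of an optimal Markov stopping rule. This polynomial has degree at most $h$ and rational coefficients of polynomial bit size.

Distinct real roots of a nonzero integer polynomial of degree $D$ with $b$-bit coefficients are at least $2^{-\mathrm{poly}(D,b)}$ apart [23]. Apply this to products of two of our equations, written in the variable $\gamma$. Distinct miss rates are then $2^{-\mathrm{poly}(n)}$ apart, so polynomially many bisection steps decide all comparisons.

For the second claim, consider a run that makes $t$ non-idle pulls without hitting. Let $s$ be the last-ranked state that it pulls. This event is characterized by the following conditions:

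- The arm of $s$ visits $s$, and all its other pulls are from states ranked before $s$.
- Every other arm has stopped at the first state of its path that is exhausted or ranked after $s$.
- No arm has hit, the state $s$ has been pulled, and the pulls total $t$.

Apart from the total, these conditions concern one arm at a time. The probability is thus a convolution of $K$ sequences, each obtained by forward recursion. Sum over $s$, and add the probability that all arms are exhausted in fewer than $t$ pulls, which is another convolution. ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 3

If an initial state is sure, LMR stays with one sure arm and hits within $h$ pulls. Assume otherwise, and consider the run before any sure state is reached.

Call an arm *closed* if its current miss rate equals its next charge, and *open* if it is smaller. Closed arms have $U=1$. Initial and exhausted states are closed.

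We claim that LMR always pays the smallest available charge, and that all arms other than the one it pulls are closed. This holds at the first pull. Suppose it holds when arm $i$ is pulled at charge $g$. Every other arm then has miss rate at least $g$. There are two cases.

- If $i$ is open afterwards, its miss rate is below $g$. It is pulled again, at the same charge.
- If $i$ is closed afterwards, all arms are closed. The lowest miss rate is then the smallest available charge.

This proves the claim. Each arm's charges are non-decreasing, so the first $t$ pulls pay the $t$ smallest charges, for every $t$.

Let $t$ be the first time at or after $T$ when all arms are closed. Stop earlier if a sure state is reached. Pulls $T,\dots,t$ all go to one arm, so $t\le T+h-1$. Under $\mathbb Q$, no sure state occurs and all correction factors equal one at time $t$. Since charges are at most one, (4) gives

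$$\mathbb P(\text{no sure state by time }t)=\mathbb E_{\mathbb Q}[\Gamma_t]\le\mathbb E_{\mathbb Q}[\Gamma_T]=\Phi(T).$$

Suppose an arm reaches a sure state by time $t$. LMR stays with it until it hits, because all other arms have positive miss rates. This arm received a pull at or before time $T$, and it receives all pulls after time $T$. It therefore hits by time $T+h-1$. ∎

### C.2 Proofs of Corollaries 1 and 2

Corollary 1(i) is Theorem 3 with the stated target.

For (ii), extend $\pi$ by $v$ pulls of its output arm. Hoeffding's inequality and monotonicity of the curves give

$$\delta^*(T+v)\le\mathbb P(L^\pi>\ell)+e^{-2v\varepsilon^2}.$$

Apply Theorem 3 with run length $h+v$. There are $K(h+1)$ possible windows of $v$ observations. For each window, the probability that its average is at most $\ell+\varepsilon$ while the loss at its end exceeds $\ell+2\varepsilon$ is at most $e^{-2v\varepsilon^2}$. The errors total at most $3Kh\,e^{-2v\varepsilon^2}\le\delta$.

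For Corollary 2, define the *truncation* of $\pi$ as follows. Replace pulls beyond an arm's $h$-th by simulated observations, drawn from their conditional law given that arm's history. At the end, advance the output arm to $h$ pulls if necessary. This preserves the joint law of the decisions of $\pi$ and the first $h$ observations of all arms. It uses at most $\tau_{\rm sub}+h$ real pulls.

All forecasts are accurate except with probability $K\zeta$. Hence

$$1-\delta^*(w+h)\ge\mathbb P_\pi\big(\mu_{i_{\rm out}}(T)\le\ell,\ \tau_{\rm sub}\le w\big)-K\zeta.$$

By Theorem 3, LMR hits within $w+2h-1$ pulls with at least this probability. Exactly $h$ of those pulls go to its output arm. Its forecast is inaccurate with probability at most $K\zeta$. ∎

### C.3 Proof of Theorem 4

We may assume that $\varepsilon$ is small, and in particular at most $1/4$. We first solve an abstract game.

Each arm *finishes* after $h$ pulls, and its final state carries a label in a finite lattice $\Lambda$. Increasing sequences in $\Lambda$ have at most $H\ge1$ strict increases. The *incumbent* $k$ is the join of the labels of the finished arms. The player may stop at any time and collect $G(k,B)\in[0,1]$, where $B$ is the unspent budget. The function $G$ is non-decreasing in both arguments.

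Let $V(\mathbf s,k,B)$ be the optimal value from joint state $\mathbf s$. We use the following monotonicity properties.

**(M)** $V$ is non-decreasing in $k$ and $B$. Removing an arm cannot increase it. A free pull cannot decrease it in expectation.

Each follows by imitating a policy for the less favorable situation. For a free pull, the imitator stores the outcome until the imitated policy requests it.

Set

$$\kappa=\frac{\varepsilon^2}{H},\quad m=\Big\lceil\frac{2+H/\varepsilon}{\kappa}\Big\rceil,\quad N=(m+1)(m|\Lambda|+1)^H,\quad \xi=N^{-2},\quad\eta=N^{-9}.$$

Then $m\kappa^2=O(\varepsilon)$, $N\xi\le\kappa$ and $N\ge\max\{64,1/\varepsilon\}$.

**Lemma 2.** *Suppose $T\ge N^{12}h$. A policy with budget $\lceil(1+3\varepsilon)T\rceil$ comes within $O(\varepsilon)$ of the optimal value for budget $T$. It runs in time $N^{O(N)}\mathrm{poly}(n,T)$.*

*Proof.*

**Step 1: light arms.** Let $p_k(s)$ be the probability that an arm in state $s$ finishes with a label that is not $\le k$. Call $s$ *$k$-light* if $p_k(s)<\eta$. This property persists when $k$ increases.

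The policy begins by finishing any arm that is not light for the current incumbent, until none remains. Each attempt raises the incumbent with probability at least $\eta$, so the expected number of attempts is at most $H/\eta$. We account for their cost in Step 5. By (M), it suffices to compete with $V(\mathbf s,k_0,T)$, where all states in $\mathbf s$ are $k_0$-light.

A *$k$-move* from an unfinished $k$-light state pulls the arm once. If the new state is not $k$-light, the move also finishes the arm, which we call a *completion*. The move *fires* $j>k$ if it finishes with a label whose join with $k$ is $j$.

Let $\lambda_j(s)$ be the probability of firing $j$. Then $|\lambda(s)|\le p_k(s)<\eta$. A *quiet move* draws the next state $s'$ from the law of the move conditioned on not firing. This state is $k$-light. Write $\tilde{\mathbb E}$ for expectation under quiet moves.

We have $p_k(s)=|\lambda(s)|+(1-|\lambda(s)|)\,\tilde{\mathbb E}p_k(s')$, and therefore

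$$p_k(s)-\tilde{\mathbb E}p_k(s')\ge(1-\eta)|\lambda(s)|.$$

Let $S$ be the sum of $|\lambda|$ over any stopped sequence of quiet $k$-moves of one arm. Telescoping gives the first bound below. Applying it to the tail starting at each move gives the second:

$$\tilde{\mathbb E}S\le2\eta,\qquad\tilde{\mathbb E}S^2\le4\eta\,\tilde{\mathbb E}S. \tag{5}$$

**Step 2: plans and profiles.** The nodes of the *scenario tree* are the sequences $k_0\le k_1\le\dots\le k_r$ with $r\le m$. There are at most $N$ of them. Let $k_v$ be the last entry of node $v$, and let $vj$ be the child obtained by appending $j$.

A *plan* for one arm specifies a randomized Markov stopping rule at each internal node. At $v$, the arm makes quiet $k_v$-moves until the rule stops, and then passes its state to every child.

Any collection of moves on the tree has a *profile* $z=(x,y)$, with at most $N$ coordinates. Here $x_{v,j}$ is the sum of $\lambda_j$ over the moves at $v$, and $y_v$ is the number of those moves divided by $T$.

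Let $\mathcal P$ be the set of expected total profiles obtained by choosing a plan for each arm. It is a polytope in the nonnegative orthant. Indeed, it is a linear image of the nonnegative solutions of

$$a_v(s)+b_v(s)=b_{{\rm parent}(v)}(s)+\sum_{s'}a_v(s')\,\tilde P_{k_v}(s',s). \tag{6}$$

Here $\tilde P_k$ is the quiet transition matrix, and $a_v(s)$ and $b_v(s)$ are the probabilities of moving from and stopping at $s$. We require $a_v=0$ on finished states. At the root, the parent term is the indicator of the initial states. Any solution is realized by moving with probability $a_v/(a_v+b_v)$.

For a leaf $o$, let $y(o)$ be the sum of $y_v$ over its ancestors. Call a nonnegative vector $z$ *admissible* if

$$|x_v|+y_v\le2\kappa\ \text{ for all }v,\qquad y(o)\le1+\varepsilon\ \text{ for all }o.$$

Its *walk* starts at the root, goes from $v$ to $vj$ with probability $x_{v,j}$ for $j>k_v$, and otherwise goes to $vk_v$. With $o$ the leaf reached, define

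$$F(z)=\mathbb E\,G\big(k_o,(1+\varepsilon-y(o))T\big).$$

The function $F$ is non-increasing in $y$. By coupling the walks, it is $1$-Lipschitz in $x$ for the $\ell_1$ norm.

**Step 3: the optimal policy yields a good random profile.** Give the root the state $\mathbf s$ and budget $T$. At a node $v$ with $k=k_v$ and incoming budget $B$, repeat the following: choose an optimal arm to pull for $V$, make a quiet move with it, and reduce the budget by one. End the block when stopping is optimal or when $|x_v|+y_v\ge\kappa$.

Pass the final state $\mathbf s^+$ to all children. The child $vk$ receives the remaining budget $B^+$. All other children receive $B$.

Since $\eta+1/T\le\kappa$, each block has $|x_v|+y_v\le2\kappa$. At most $H$ blocks on a path are refunded, so the budget at a leaf satisfies

$$0\le B_o\le(1+\varepsilon-y(o))T. \tag{7}$$

The resulting random profile $z$ is thus always admissible.

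Within a block, let $\mathbf s_t$ be the state after $t$ moves. Let $\lambda_t$ be the firing probabilities of move $t$, which are known at time $t-1$. Put $W_t=V(\mathbf s_t,k,B-t)$ and $W_t^j=V(\mathbf s_t,j,B)$. Optimality and (M) give

$$W_{t-1}\le(1-|\lambda_t|)\,\tilde{\mathbb E}_{t-1}W_t+\sum_j\lambda_{t,j}W^j_{t-1},\qquad W^j_{t-1}\le\tilde{\mathbb E}_{t-1}W^j_t+|\lambda_t|.$$

The second inequality implies $W^j_{t-1}\le\tilde{\mathbb E}_{t-1}V(\mathbf s^+,j,B)+2\kappa$. Iterate the first, and use $\prod_t(1-|\lambda_t|)\le1-|x_v|+2\kappa^2$. This gives

$$W_0\le\tilde{\mathbb E}\Big[(1-|x_v|)V(\mathbf s^+,k,B^+)+\sum_jx_{v,j}V(\mathbf s^+,j,B)\Big]+6\kappa^2.$$

Iterating over the $m$ levels, with $o$ drawn by the walk of $z$, yields

$$V(\mathbf s,k_0,T)\le\mathbb E\,V(\mathbf s_o,k_o,B_o)+6m\kappa^2.$$

Suppose some block ends because stopping is optimal, and the walk then keeps its incumbent. All later blocks are empty, and $V=G$ at the leaf. Otherwise, at least $m-H$ blocks on the path have $|x_v|+y_v\ge\kappa$, so

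$$\sum_{v\text{ on the path}}|x_v|\ge(m-H)\kappa-(1+\varepsilon)\ge H/\varepsilon.$$

The expectation of this sum is the expected number of increases of the incumbent, which is at most $H$. The second case therefore has probability at most $\varepsilon$. Using (7),

$$\mathbb E F(z)\ge V(\mathbf s,k_0,T)-O(\varepsilon). \tag{8}$$

**Step 4: this profile is close to $\mathcal P$.** Fix a vector $w$ with entries in $[-1,1]$, indexed like a profile. Give a move from $s$ at $v$ the reward

$$r_v(s)=\sum_jw_{v,j}\lambda_j(s)+w_v/T.$$

Let $A_v(s)$ be the largest expected reward of a single-arm plan on the subtree of $v$, started at $s$. It vanishes at leaves, and

$$A_v(s)\ge r_v(s)+\tilde{\mathbb E}A_v(s'),\qquad A_v(s)\ge\sum_{v'\text{ child of }v}A_{v'}(s). \tag{9}$$

The support function of $\mathcal P$ is $\psi(w)=\sum_iA_{\rm root}(s_i)$.

Generate the blocks of Step 3 one at a time, parents first. The *frontier* consists of the nodes that have received a state and have not yet passed one on. Let $\phi_i$ be the sum, over frontier nodes $v$, of $A_v$ at the current state of arm $i$ in $v$. Frontier subtrees are disjoint, so (5) gives

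$$0\le\phi_i\le N(2\eta+h/T)\le b:=3N\eta.$$

For $\theta>0$, consider

$$M=\prod_i(1+\theta\phi_i)\ \exp\Big(\sum_{\text{moves so far}}(\theta r-\theta^2b|r|)\Big).$$

By (9), ending a block cannot increase $M$. A move of arm $i$ with reward $r$ gives

$$\tilde{\mathbb E}(1+\theta\phi_i')\le(1+\theta\phi_i)\Big(1-\frac{\theta r}{1+\theta\phi_i}\Big)\le(1+\theta\phi_i)\,e^{-\theta r+\theta^2b|r|}.$$

Hence $M$ is a supermartingale. It starts at most at $e^{\theta\psi(w)}$. Since $\sum|r|\le\|z\|_1\le N$, it ends at least at $e^{\theta\langle w,z\rangle-\theta^2bN}$. Markov's inequality with $\theta=\xi/(4bN)$ yields

$$\mathbb P\big(\langle w,z\rangle\ge\psi(w)+\xi/2\big)\le e^{-\xi^2/(16bN)}=e^{-N^3/48}.$$

Suppose $z$ is farther than $\xi$ from $\mathcal P$ in sup norm. By separation, some $w$ with $\|w\|_1=1$ has $\langle w,z\rangle>\psi(w)+\xi$. Round its entries down to multiples of $1/(2N^3)$. This does not increase $\psi$, because $\mathcal P$ is nonnegative, and it lowers $\langle w,z\rangle$ by at most $\xi/2$.

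By a union bound over the rounded vectors, this event has probability at most $(4N^3+1)^Ne^{-N^3/48}\le\varepsilon$. Together with (8), this shows that some admissible $z$ within $\xi$ of $\mathcal P$ has $F(z)\ge V(\mathbf s,k_0,T)-O(\varepsilon)$.

**Step 5: the policy.** Enumerate the admissible vectors with coordinates in $\xi\mathbb Z$. Use (6) to keep those within $2\xi$ of $\mathcal P$, and choose one, $z$, that maximizes $F$. This takes $N^{O(N)}$ linear programs. Rounding down the vector found in Step 4 shows that $F(z)\ge V(\mathbf s,k_0,T)-O(\varepsilon)$. Take plans whose expected profile is within $2\xi$ of $z$.

Start at the root. At node $v$, run each arm's rule in turn, using real moves. If a move fires $j$, record a *mark* $j$ and draw a quiet outcome of that move by simulation. From then on simulate this arm, including its marks. When all arms have stopped, go to $vj$ if the block's first mark was $j$, and to $vk_v$ if there was no mark. Stop at a leaf, or when the budget runs out.

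Ignoring the budget, this process can also be generated as follows. First execute the plans independently on the whole tree, obtaining a profile $Z=(X,Y)$. Then mark the moves independently with probabilities $\lambda$. The expected number of marks on the tree is at most $N$. We bound four sources of error.

1. *Fluctuations of the profile.* By (5) and $h/T\le\eta$, each coordinate of $Z$ has variance at most $4\eta$. Chebyshev's inequality gives $\|Z-z\|_\infty\le3\xi$ except with probability $4N\eta/\xi^2\le\varepsilon$.

2. *The law of the leaf.* Given such a profile, $|X_v|\le5\kappa$. The first mark at $v$ equals $j$ with probability between $X_{v,j}(1-|X_v|)$ and $X_{v,j}$. The leaf law is therefore within $25m\kappa^2+3N\xi=O(\varepsilon)$ of that of the walk of $z$, in total variation.

3. *Simulated marks.* The real incumbent at leaf $o$ is at least $k_o$ unless some arm is marked twice along the path. By (5), each mark is followed by at most $2\eta N$ further marks of that arm in expectation. A repeated mark thus has probability at most $2\eta N^2\le\varepsilon$.

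4. *Additional pulls.* Each real completion fires with conditional probability at least $\eta$, so their expected number is at most $N/\eta$. Including the initial phase, the expected additional cost is at most $(N+H)h/\eta\le2\varepsilon^2T$. It exceeds $\varepsilon T$ with probability at most $2\varepsilon$.

Outside the exceptional events, reaching $o$ costs at most $(y(o)+3\kappa+\varepsilon)T\le(y(o)+2\varepsilon)T$ pulls. At least $(1+\varepsilon-y(o))T\ge0$ pulls remain. The expected payoff is therefore at least $F(z)-O(\varepsilon)$. This proves Lemma 2. ∎

**Reduction of model selection to the game.** Let $d=\lceil1/\varepsilon\rceil$. Label a finished arm by the vector

$$k(r)=\big\lfloor d\,\big(1-\hat\mu(h+\lceil rT/d\rceil)\big)\big\rfloor,\qquad r=0,\dots,d.$$

Let $\Lambda$ consist of the non-decreasing vectors in $\{0,\dots,d\}^{d+1}$, ordered coordinatewise. We can take $H=d(d+1)$, so $N=\exp(\mathrm{poly}(1/\varepsilon))$. Set $C(\varepsilon)=N^{12}$ and

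$$G(k,B)=\tfrac1d\,k\big(\min\{d,\lfloor dB/T\rfloor\}\big).$$

Whether an arm is ever pulled or output is independent of that arm's own randomness. A policy with budget $O(T)$ therefore outputs an arm with an inaccurate forecast with probability $O(T\zeta)=O(\varepsilon)$.

Given $\pi$ with budget $T$, play its truncation from Section C.2 in the game, with budget $T'=T+h+\lceil T/d\rceil$. It leaves at least $\tau_{\rm out}+T/d$ pulls unspent. Its payoff is at least $1-\hat\mu_{i_{\rm out}}(h+\tau_{\rm out})-1/d$. The game value for budget $T'$ is thus at least $1-\mathbb E L^\pi-O(\varepsilon)$.

Run the policy of Lemma 2 with $T'$ in place of $T$. Give the unspent budget to a finished arm attaining the relevant coordinate of the incumbent. Its forecast loss is at most $1-G$. If no arm has finished, then $G=0$ and any output will do. The expected final loss is at most $\mathbb E L^\pi+O(\varepsilon)$, with budget $(1+c\varepsilon)T$ for an absolute constant $c$.

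**Constant forecasts.** In this case no final training is needed, so each arm receives at most $h$ pulls. Independently replace each arm by a simulated copy with probability $(c+1)\varepsilon$. The transcript keeps its law and is independent of the set of replaced arms.

Given the transcript, the number of real pulls has mean at most $(1-\varepsilon)T$ and variance $O(hT)$. By Chebyshev's inequality, it exceeds $T$ with probability $O(h/(\varepsilon^2T))=O(\varepsilon)$. The selected arm is simulated with probability $O(\varepsilon)$. Stop before exceeding $T$ real pulls, and output an arbitrary arm in either exceptional case. This adds $O(\varepsilon)$ to the expected loss. ∎

### C.4 Proof of Corollary 3

Set

$$h_0=\lceil(2A/\varepsilon)^{1/\rho}\rceil,\qquad v=\lceil2\varepsilon^{-2}\log(2T/\varepsilon)\rceil,\qquad h=h_0+v.$$

Use the average of observations $h_0+1,\dots,h$ as a constant forecast. The curve varies by at most $\varepsilon/2$ after $h_0$. Hoeffding's inequality therefore gives Assumption 1 with $\zeta=\varepsilon/T$.

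Each history tree has fewer than $2^{h+1}$ states, which is polynomial in $T$ for fixed $\varepsilon,A,\rho$. Computing its transition probabilities to within $\varepsilon/(Kh)$ changes the joint law of the truncated arms by at most $\varepsilon$ in total variation.

If $T\ge C(\varepsilon)h$, apply the last assertion of Theorem 4. Otherwise, since $h$ grows logarithmically in $T$, the budget $T$ is bounded in terms of $\varepsilon,A,\rho$. Backward induction over the $O((2K)^T)$ possible transcripts then takes polynomial time. Rescaling $\varepsilon$ completes the proof. ∎
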